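# Optimal Return Distributions in Soft Continuous-Time Reinforcement Learning: Densities, Atoms and a One-Third Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional continuous-time reinforcement learning minimizes the expectation of a convex function $U$ of the total cost, plus a Kullback–Leibler penalty towards a Gaussian mixture policy. We ask when the optimal total cost has a density. We consider an undiscounted finite-horizon model with elliptic noise, smooth coefficients that are bounded apart from a Lipschitz state cost, a cost rate that depends non-degenerately on the state, and a non-decreasing Lipschitz $U$. The singular part of the optimal law is then absolutely continuous with respect to the part of the measure $U''$ carried by $1/3$-Beurling–Carleson sets. If the state cost also grows non-degenerately at infinity, the two measures are equivalent above the lowest attainable cost. Consequently, the singular part never has Hausdorff dimension above $1/3$, and a density exists whenever $U'$ is $1/3$-Hölder. Under the growth condition both thresholds are sharp, and every CVaR-optimal policy produces an atom at its value-at-risk, at every positive temperature.

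## 1 Introduction

Distributional reinforcement learning (RL) seeks to shape the whole law of the total cost of a policy, called its return distribution. Halperin [1] formulates this task in continuous time. The accumulated cost $C_t$ is added to the state, its final value is priced by a convex function $U$, and departures from a behavioral policy are penalized by relative entropy. The resulting soft Hamilton–Jacobi–Bellman (HJB) equation gives an optimal policy in Gaussian mixture form. To assess that policy, [1] proposes solving a Kolmogorov equation for the density of the return.

This paper asks whether that density exists. There are reasons to expect so: the state is noisy, the policy is random, and $U$ is convex. However, $C_t$ has no diffusion term, and the agent controls its rate directly. A risk-averse agent can use this control to cancel the noise that arrives late in the episode.

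The outcome is decided by two scales. When the remaining time is $\tau$, the state noise can still change the total cost by about $\tau^{3/2}$. To offset this, the agent must change its cost rate by about $\tau^{1/2}$. It does so only if the marginal price $U'$ changes by that much over a range of costs of length $\tau^{3/2}$. This suggests a critical Hölder exponent $1/3$ for $U'$. We prove an exact criterion, which is finer than any Hölder or dimension condition.

Sect. 1.1 lists the results and Sect. 1.2 discusses earlier work. Sect. 2 states the main theorem and derives optimality conditions. Sect. 3 proves the theorem. Sect. 4 gives consequences and examples, and Sect. 5 concludes.

### 1.1 Contributions of this work

All statements assume conditions (A1)–(A3) of Sect. 2.1: smooth coefficients with bounded derivatives, elliptic noise, a Lipschitz convex non-decreasing $U$, and a state-sensitive cost rate. They hold for every optimal policy. Converse statements also use the growth condition (A4).

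- We determine the null sets of the optimal return distribution. It is absolutely continuous with respect to $dz+U''|_S$, where $S$ is an explicit set depending only on $U$. Under (A4), the two measures are equivalent above the lowest attainable cost.
- We prove a dimension gap: the singular part lives on a set of zero $1/3$-dimensional Hausdorff measure. A density exists if $U'$ is $1/3$-Hölder.
- Under (A4), we construct a $U$ whose derivative is Hölder of every order below $1/3$ and whose optimal return has a singular continuous part of dimension exactly $1/3$.
- Under (A4), we show that entropy-regularized optimization of conditional value-at-risk (CVaR) always creates an atom, although the behavioral return has a density.

### 1.2 Related work

#### 1.2.1 Soft and risk-sensitive control

Entropy-regularized control of expected costs is developed in [2, 3]. The distributional HJB equation of [4] is derived under the assumption that return laws are absolutely continuous. CVaR control in continuous time is treated in [5]. A maximum principle for general risk measures, and Lipschitz near-optimal feedbacks, are obtained in [6]. Our Proposition 2 is a maximum principle of a similar, standard kind.

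#### 1.2.2 Singular forward-backward SDEs

The closest results come from models of emissions markets. Carmona, Delarue, Espinosa and Touzi [7] and Carmona and Delarue [8] study an accumulated quantity whose rate depends on an uncontrolled diffusion and on a martingale. The martingale ends at a monotone function of the accumulated quantity. In [8], well-posedness is proved for any bounded monotone terminal function. For an indicator function, both papers show that the terminal law has a Dirac mass at the jump.

The discovery of this atom is theirs, as is its explanation by the weakness of the late noise. Our coefficients are more regular than those of [8]. In return, we treat every monotone terminal function and give a necessary and sufficient criterion. To our knowledge, the singular continuous part, the threshold $1/3$ and the dimension gap are new even for their equations.

#### 1.2.3 Beurling–Carleson sets

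These sets are classical in complex analysis. Ivrii and Nicolau [9] relate their power-type version to boundary singularities of a semilinear elliptic equation. We use none of their theorems. Our Fubini arguments are variants of the Marcinkiewicz integral, and one step uses a short-time Gaussian approximation in the spirit of [10].

## 2 Return distribution of soft optimal control

### 2.1 Model and assumptions

We use the model of [1] with zero discount rate. A policy is a progressively measurable process $\pi_t$ of probability measures on $\mathbb R^M$ with $\mathbb E\int_0^T\!\int|a|^2\pi_t(da)\,dt<\infty$. It may be defined on any filtered space that satisfies the usual conditions and carries a Brownian motion $W$. Write $\bar a(\pi)=\int a\,\pi(da)$ and
$$c(x,\pi)=c_0(x)+\tfrac12c_1(x)\int|a|^2\pi(da).$$
The state $X_t\in\mathbb R^N$ and the accumulated cost start from $(x_0,0)$ and obey
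$$dX_t=[\mu_0(X_t)+\mu_1(X_t)\bar a(\pi_t)]\,dt+\sigma(X_t)\,dW_t,\qquad dC_t=c(X_t,\pi_t)\,dt.\tag{1}$$
The behavioral policy is a finite mixture $\pi_0(\cdot|x)=\sum_k\omega_k\,\mathcal N(m_k(x),\sigma_k^2I)$ with $\sigma_k>0$. For an inverse temperature $\beta>0$, the agent minimizes
$$\mathbb E\Big[U(C_T)+\frac1\beta\int_0^T\mathrm{KL}\big(\pi_t\,\|\,\pi_0(\cdot|X_t)\big)\,dt\Big].\tag{2}$$

For $y\ge0$ and $q\in\mathbb R^N$, define
$$\pi^{x,y,q}(da)\propto\pi_0(da|x)\,e^{-\beta[\frac12yc_1(x)|a|^2+q\cdot\mu_1(x)a]},\qquad v(x,y)=c(x,\pi^{x,y,0}).\tag{3}$$
This is the Gaussian mixture policy of [1], with $(y,q)$ in place of the derivatives of the value function. The function $v$ is its cost rate at the horizon. We use the following assumptions.

- **(A1)** The functions $\mu_0,\mu_1,\sigma,c_1,m_k$ are bounded. They and $c_0$ are smooth, with bounded derivatives of every positive order. Also $c_0\ge0$, $\inf c_1>0$, and $\sigma\sigma^\top$ is uniformly positive definite.
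- **(A2)** $U$ is convex, non-decreasing and $L$-Lipschitz.
- **(A3)** For almost every $x$, we have $\nabla_xv(x,y)\neq0$ for all $y\in[0,L]$.
- **(A4)** As $|x|\to\infty$, we have $c_0(x)\to\infty$ and $\liminf\min_{y\in[0,L]}|\nabla_xv(x,y)|>0$.

If $c_1$ and the $m_k$ are constant, then $\nabla_xv=\nabla c_0$. In that case $c_0(x)=\sqrt{1+|x|^2}$ satisfies (A3) and (A4). Some condition like (A3) is needed, because a state-independent cost rate gives a deterministic return.

Optimal policies exist by the usual compactness argument for relaxed controls [11]. The entropy bounds the second moments of the actions, the drift is affine in $a$, and (2) is lower semicontinuous because $U$ is non-decreasing. We do not need uniqueness.

### 2.2 The main theorem

We regard $U''$ as a finite measure on $\mathbb R$. Its atoms are the kinks of $U$. Define
$$S=\Big\{z:\ \liminf_{r\downarrow0}\ r^{-1/3}\min\big(U''([z-r,z]),\,U''([z,z+r])\big)>0\Big\}.\tag{4}$$
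The set $S$ contains every kink. It is Lebesgue-null, because a monotone function is differentiable almost everywhere.

Call a compact set $E\subset\mathbb R$ *thin* if it is Lebesgue-null and its bounded complementary intervals satisfy $\sum_i|I_i|^{1/3}<\infty$. These are the $1/3$-Beurling–Carleson sets. Lemma 3 shows that $S$ is a countable union of thin sets, and that $U''(E\setminus S)=0$ for every thin $E$. Thus $U''|_S$ is exactly the part of $U''$ carried by countably many thin sets.

**Theorem 1.** *Assume (A1)–(A3). Let $P^\star$ be the law of $C_T$ under any optimal policy, and let $z_*=\min\operatorname{supp}P^\star$.*

*(a) $P^\star$ is absolutely continuous with respect to $dz+U''|_S$.*

*(b) If (A4) also holds, these two measures have the same null sets in $(z_*,\infty)$. In particular, $P^\star$ has a density on $(z_*,\infty)$ if and only if $U''$ gives zero mass to every thin subset of $(z_*,\infty)$.*

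The set $S$ does not depend on the temperature, the dimensions, the dynamics or the behavioral policy.

### 2.3 Optimality conditions

Fix an optimal policy. Throughout, $\tau=T-t$, and $\mathbb E_t,\mathbb P_t$ denote conditioning on $\mathcal F_t$. Constants $K$ depend only on the coefficients, $\beta$, $T$ and $L$, unless a subscript indicates otherwise.

**Proposition 2.** *There are a martingale $Y$ with values in $[0,L]$ and a process $Q$ such that*
$$\pi_t=\pi^{X_t,Y_t,Q_t}\ \text{ for a.e. }t,\qquad |Q_t|\le K\tau,\qquad Y_{T-}=Y_T\in\partial U(C_T).$$

*Proof.* We first bound $h_t=\mathrm{KL}(\pi_t\|\pi_0(\cdot|X_t))$. The Donsker–Varadhan inequality gives $\int|a|^2d\pi_t\le K(1+h_t)$. Hence $|\bar a(\pi_t)|\le\epsilon h_t+K_\epsilon$ for every $\epsilon>0$.

On any event of $\mathcal F_t$, the agent could switch at time $t$ to the feedback $\pi_0$, producing $(X^0,C^0)$. Optimality gives
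$$\frac1\beta\,\mathbb E_t\!\int_t^T\!h_s\,ds\le L\,\mathbb E_t(C_T^0-C_T)^+\le K\tau\,\mathbb E_t\Big(1+\sup_{s\ge t}|X^0_s-X_s|\Big)\le K\tau+K\,\mathbb E_t\!\int_t^T\!|\bar a(\pi_s)|\,ds.$$
Absorbing the last term gives $\mathbb E_t\int_t^Th_s\,ds\le K\tau$. Successive conditioning in the iterated integral then yields
$$\mathbb E_t\Big(\int_t^Th_s\,ds\Big)^n\le n!\,(K\tau)^n.\tag{5}$$
In particular, $\int_t^T\sqrt{1+h_s}\,ds$ has bounded conditional exponential moments of every order.

Let $\mathcal A$ be the convex set of policies $\pi'$ on the same space for which $h'_t-h_t$ is bounded above, where $h'_t=\mathrm{KL}(\pi'_t\|\pi_0(\cdot|X_t))$. Consider the perturbation $\pi+\epsilon(\pi'-\pi)$.

The drift in (1) has a Lipschitz constant that is at most a multiple of $\sqrt{1+h_t}$. The usual moment and differentiability estimates for SDEs therefore apply: insert an exponential weight in $\int\sqrt{1+h}$ and remove it by Cauchy–Schwarz. In particular, the Jacobian flow $\Phi_{t,s}$ of (1) satisfies $\mathbb E_t\sup_s|\Phi_{t,s}|^n\le K_n$. The derivatives at $\epsilon=0$ are
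$$\dot X_s=\int_0^s\Phi_{t,s}\,\mu_1(X_t)[\bar a(\pi'_t)-\bar a(\pi_t)]\,dt,$$
$$\dot C_T=\int_0^T\big[c(X_t,\pi'_t)-c(X_t,\pi_t)+\nabla_xc(X_t,\pi_t)\cdot\dot X_t\big]\,dt.$$

Put $g_t=-\int\nabla_x\log\pi_0(a|X_t)\,\pi_t(da)$. The first two $x$-derivatives of $\log\pi_0$ are $O(1+|a|^2)$, and relative entropy is convex. Optimality therefore implies
$$\max_{Y_T}\ \mathbb E\Big[Y_T\dot C_T+\frac1\beta\int_0^T(h'_t-h_t+g_t\cdot\dot X_t)\,dt\Big]\ge0\qquad(\pi'\in\mathcal A).$$
The maximum is over measurable selections of $\partial U(C_T)$, which form a convex, weak-$*$ compact subset of $L^\infty$. The expectation is affine and continuous in $Y_T$, and convex in $\pi'$. By Fan's minimax theorem [12], a single $Y_T$ works for every $\pi'$.

Set $Y_t=\mathbb E_tY_T$ and
$$Q_t=\mathbb E_t\int_t^T\Phi_{t,s}^\top\big[Y_T\nabla_xc(X_s,\pi_s)+g_s/\beta\big]\,ds.$$
By (5) and Cauchy–Schwarz, $|Q_t|\le K\tau$. By Fubini's theorem, $\pi$ minimizes over $\mathcal A$ the functional
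$$\mathbb E\int_0^T\big[Y_t\,c(X_t,\pi'_t)+Q_t\cdot\mu_1(X_t)\bar a(\pi'_t)+h'_t/\beta\big]\,dt.$$
By the Gibbs variational principle, its unique minimizer is $\pi^{X_t,Y_t,Q_t}$, which belongs to $\mathcal A$.

Finally, replace $Y_T$ by $\mathbb E[Y_T|\mathcal F_{T-}]$. This still lies in the interval $\partial U(C_T)$, and $Y_t$ is unchanged for $t<T$. ∎

It follows that $X$ has bounded drift and that
$$dC_t=v_t\,dt,\qquad v_t\ge0,\qquad|v_t-v(X_t,Y_t)|\le K\tau.\tag{6}$$
On $\mathbb R^N\times[0,L]$, all derivatives of $v$ of positive order are bounded, and
$$0\le v-c_0\le K,\qquad-K\le\partial_yv=-\beta\operatorname{Var}_{\pi^{x,y,0}}\!\big(\tfrac12c_1|a|^2\big)\le-1/K.\tag{7}$$
The last inequality holds because the variances of the mixture components stay bounded away from zero.

The rest of the proof uses only these facts, the properties of $Y$, and the assumptions. It therefore also applies to the forward-backward SDEs of [8] whenever their coefficients have these properties.

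## 3 Dynamics near the horizon

### 3.1 The graph of the marginal price

The terminal pair $\zeta_T=(C_T,Y_T)$ lies on the monotone curve
$$\Gamma=\{\zeta=(z,y):y\in\partial U(z)\}.$$
Give $\Gamma$ the metric $d(\zeta,\zeta')=|z-z'|^{1/3}+|y-y'|$. Its open balls $B(\zeta,r)$ are arcs. We write $[\zeta,\zeta']$ for the arc between two points.

The curve carries two measures, $\ell_3=dz$ and $\ell_1=dy$. Their projections on the $z$-axis are Lebesgue measure and $U''$, respectively. For $\nu\in\{1,3\}$ we have $\ell_\nu(B(\zeta,r))\le2r^\nu$.

Put $\bar\nu=4-\nu$. We measure the flatness of $\Gamma$ by
$$I_\nu(\zeta,\rho)=\int_{B(\zeta,\rho)}\frac{\ell_{\bar\nu}(d\zeta')}{d(\zeta,\zeta')^{\bar\nu}},\qquad\eta_\nu(\zeta,\delta)=\int_\Gamma\frac{\delta\,\ell_{\bar\nu}(d\zeta')}{(\delta+d(\zeta,\zeta'))^{\bar\nu+1}}.$$
The set $F_\nu(\rho)=\{\zeta:I_\nu(\zeta,\rho)\le1/8\}$ is closed, by Fatou's lemma. Define
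$$\Gamma_\nu=\bigcup_{\rho>0}F_\nu(\rho)=\{\zeta:I_\nu(\zeta,1)<\infty\}.$$
In the metric $d$, the curve is asymptotically horizontal at points of $\Gamma_3$ and asymptotically vertical at points of $\Gamma_1$.

We record three elementary bounds. If $\zeta\in F_\nu(\rho)$ and $d(\zeta,\zeta')<\rho$, then $\ell_{\bar\nu}([\zeta,\zeta'])\le d(\zeta,\zeta')^{\bar\nu}/8$. Hence
$$d(\zeta,\zeta')\le2\,\ell_\nu([\zeta,\zeta'])^{1/\nu}.\tag{8}$$
For arbitrary points and any $\delta>0$,
$$\ell_{\bar\nu}([\zeta,\zeta'])\le\delta^{\bar\nu}\,\eta_\nu(\zeta,\delta)\,\big(1+d(\zeta,\zeta')/\delta\big)^4.\tag{9}$$
Finally, a dyadic decomposition shows that points at distance at least $R\delta$ contribute at most $K/R$ to $\eta_\nu(\zeta,\delta)$. The same decomposition gives
$$\int_0^\rho\eta_\nu(\zeta,\delta)\,\frac{d\delta}\delta\le I_\nu(\zeta,\rho)+K.\tag{10}$$

**Lemma 3.** *(i) $\ell_3$-almost every point of $\Gamma$ lies in $\Gamma_3$. (ii) $\Gamma_1$ projects into $S$. (iii) $S$ is a countable union of thin sets. (iv) $\ell_1$-almost every point above a thin set lies in $\Gamma_1$.*

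*Proof.* (i) By Fubini's theorem,
$$\int I_3(\zeta,1)\,\ell_3(d\zeta)\le L\int_{-1}^1|z|^{-1/3}dz<\infty.$$

(ii) Near $\zeta\in\Gamma_1$, inequality (8) gives $|y'-y|\ge|z'-z|^{1/3}$. If $z$ is not a kink, this applies to all points above $z\pm r$ for small $r$, so $z\in S$. Kinks belong to $S$ in any case.

(iii) Let $S_n$ consist of those $z\in[-n,n]$ for which both masses in (4) are at least $r^{1/3}/n$ for all $r\le1/n$. These sets are compact and null, and their union is $S$. A complementary interval $I$ of length at most $1/n$ satisfies $|I|^{1/3}\le nU''(\bar I)$. These bounds sum to at most $2nL$, and there are only finitely many longer intervals.

(iv) Let $E$ be thin, and put $e(z')=\operatorname{dist}(z',E)$. Then
$$\int_{\{z\in E\}}I_1(\zeta,1)\,\ell_1(d\zeta)\le\int_{\{e<1\}}\int_{\mathbb R}\frac{dy}{(e(z')^{1/3}+|y|)^3}\,dz'=\int_{\{e<1\}}e(z')^{-2/3}dz'.$$
The last integral is finite because $E$ is thin. ∎

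### 3.2 The predicted endpoint

For $\zeta=(z,y)\in\Gamma$ and $t<T$, define
$$D_t^\zeta=\frac{C_t-z}\tau+v(X_t,y),\qquad\xi_t^\zeta=\frac{D_t^\zeta}{\sqrt\tau}.$$
Thus $\tau D_t^\zeta$ is the amount by which the cost would overshoot $z$ if its rate were frozen at $v(X_t,y)$.

Along $\Gamma$, the quantity $D_t^\zeta$ decreases strictly from $+\infty$ to $-\infty$. Its unique zero $\zeta_t=(z_t,y_t)$ is a continuous adapted process, which we call the predicted endpoint. We have
$$D_t^\zeta=\frac{z_t-z}\tau+\big[v(X_t,y)-v(X_t,y_t)\big],\tag{11}$$
and the two terms have the same sign. With $\langle\xi\rangle=\sqrt{1+\xi^2}$, it follows that
$$|z_t-z|\le\tau^{3/2}|\xi_t^\zeta|,\qquad d(\zeta_t,\zeta)\le K\sqrt\tau\,\langle\xi_t^\zeta\rangle,\qquad\langle\xi_t^\zeta\rangle\le K\Big(1+\frac{d(\zeta_t,\zeta)}{\sqrt\tau}\Big)^3.\tag{12}$$
We omit the superscript $\zeta$ when it is fixed. Put $\Sigma=\sigma^\top\nabla_xv$.

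**Lemma 4.** *For every $n$,*
$$\mathbb E_t\,d(\zeta_T,\zeta_t)^n\le K_n\tau^{n/2}.\tag{13}$$
*Moreover, $dD_t=\tau^{-1/2}A_t\,dt+\Sigma(X_t,y)\cdot dW_t$, where*
$$A_t=\vartheta_t\xi_t+O(1)\quad\text{with }\vartheta_t\in[0,1],\tag{14}$$
$$|A_t|\le\tau^{-3/2}\,\mathbb E_t|C_T-z|+K\sqrt\tau,\qquad|A_t-\xi_t|\le K\tau^{-1/2}\,\mathbb E_t|Y_T-y|+K\sqrt\tau.\tag{15}$$

*Proof.* By (6),
$$C_T-z_t=\int_t^T\big[v(X_t,Y_s)-v(X_t,y_t)+r_s\big]\,ds,\qquad\mathbb E_tr_s^2\le K\tau.$$
Both $\zeta_T$ and $\zeta_t$ lie on the monotone curve $\Gamma$. Let $Z=\int_t^T\mathbb E_t(Y_s-y_t)^2ds$. The martingale property and (7) give
$$0\le\mathbb E_t\big[(Y_T-y_t)(C_T-z_t)\big]\le-Z/K+K\tau\sqrt Z.$$
Hence $Z\le K\tau^2$. Jensen's inequality then gives
$$|Y_t-y_t|\le K\sqrt\tau.\tag{16}$$

Itô's formula gives the equation for $D$, with
$$A_t=\tau^{-1/2}\big[D_t+v_t-v(X_t,y)\big]+O(\sqrt\tau).\tag{17}$$
By (6), (11) and (16), the bracket equals $(z_t-z)/\tau+O(\sqrt\tau)$. This proves (14). The second bound in (15) follows directly from (17) and (6).

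Now take $\zeta=\zeta_t$, so that $D_t=0$, and let $t'=T-\tau/2$. By (14) and the Gronwall and Burkholder inequalities, $\mathbb E_t|\xi_{t'}|^n\le K_n$. By (12), $\mathbb E_t\,d(\zeta_{t'},\zeta_t)^n\le K_n\tau^{n/2}$. Sum this estimate over the times $T-2^{-j}\tau$, using Minkowski's inequality. Along these times the predicted endpoint tends to $\zeta_T$, by (16). This proves (13).

Finally, (13) gives $\mathbb E_t(Y_s-Y_t)^2\le K\tau$. Since $Y$ is a martingale and $X$ has bounded drift, a second-order Taylor expansion gives $\mathbb E_tv_s=v_t+O(\tau)$. The bracket in (17) is therefore
$$\frac{C_t-z}\tau+v_t=\frac{\mathbb E_t(C_T-z)}\tau+O(\tau).$$
This proves the first bound in (15). ∎

Fix a starting time $t_0$, put $\tau_0=T-t_0$, and use the logarithmic time $u=\log(\tau_0/\tau)$. For a Brownian motion $\widetilde W$ in this time scale,
$$d\xi=\big(\tfrac12\xi+A\big)\,du+\Sigma(X,y)\cdot d\widetilde W.\tag{18}$$
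By (15), the drift is close to $\frac32\xi$ where $\Gamma$ is horizontal, and close to $\frac12\xi$ where $\Gamma$ is vertical.

Let $\psi(\xi)=\langle\xi\rangle^{-6}$. By (14), there is a constant $R_0$ such that the drift of $\psi(\xi)$ is at most $-\frac52\psi(\xi)+K\mathbf 1_{\{|\xi|\le R_0\}}$. For any stopping time $\theta\in[t_0,T]$, it follows that
$$G(u):=\mathbb E_{t_0}[\psi(\xi_t);\,t<\theta]\le e^{-5u/2}\psi(\xi_{t_0})+K\int_0^ue^{-5(u-u')/2}g(u')\,du',\tag{19}$$
where $g(u)=\mathbb P_{t_0}(|\xi_t|\le R_0,\ t<\theta)$.

If $d(\zeta_T,\zeta)\le\sqrt\tau$, then (12) gives $\langle\xi_t\rangle\le K(1+d(\zeta_T,\zeta_t)/\sqrt\tau)^3$. Markov's inequality at time $t$, with (13), therefore yields
$$\mathbb P_{t_0}\big(\theta=T,\ d(\zeta_T,\zeta)\le\sqrt\tau\big)\le K\,G(u).\tag{20}$$

### 3.3 Probabilities near flat points

For $\kappa>0$, define the open set
$$O_\kappa=\Big\{x:\min_{y\in[0,L]}|\Sigma(x,y)|>\kappa\Big\}.$$
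By ellipticity and Girsanov's theorem, $X_T$ has a density. Hence, by (A3), almost every path stays in some $O_\kappa$ during some final time interval.

Since $\Sigma$ is Lipschitz, a path that is in $O_{(j+1)\kappa}$ at time $t$ leaves $O_{j\kappa}$ before $T$ with conditional probability at most $K_\kappa\tau$. We call this the exit estimate.

**Lemma 5.** *Let $\theta$ be the first time $t\ge t_0$ at which $X_t\notin O_\kappa$, capped at $T$. Let $\rho\ge\sqrt{\tau_0}$. If $J$ is an open arc of diameter at most $\rho$ whose closure meets $F_\nu(\rho)$, then*
$$\mathbb P_{t_0}(\theta=T,\ \zeta_T\in J)\le K_\kappa\,\tau_0^{-\nu/2}\,\ell_\nu(J).$$

*Proof.* Fix $\zeta\in F_\nu(\rho)$ in the closure of $J$, and write $\eta(u)=\eta_\nu(\zeta,\sqrt\tau)$. Combining (15) with (9), (12) and (13), we find that the drift in (18) is $\frac\nu2\xi+e$, where
$$|e|\le K\eta(u)\langle\xi\rangle^4+K\sqrt\tau.$$

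Consider $\phi=\exp\big(-\nu\xi^2/(2|\Sigma(X,y)|^2)\big)$. Direct differentiation gives
$$\tfrac12|\Sigma|^2\,\partial_\xi^2\phi+\tfrac\nu2\,\xi\,\partial_\xi\phi=-\tfrac\nu2\,\phi.$$
Before $\theta$, the Itô terms that involve derivatives in $X$ are at most $K_\kappa\sqrt\tau\langle\xi\rangle^4\phi$. Since $\phi$ has Gaussian decay in $\xi$, its drift is at most
$$-\tfrac\nu2\,\phi+K_\kappa\big(\eta(u)+\sqrt\tau\big)\psi(\xi).$$

Set $\widehat H(u)=e^{\nu u/2}\,\mathbb E_{t_0}[\phi;\,t<\theta]$ and $\widehat G(u)=e^{\nu u/2}G(u)$. Before $\theta$, the function $\phi$ is bounded below on $\{|\xi|\le R_0\}$. The drift bound and (19) thus give
$$\widehat H(u)\le1+K_\kappa\int_0^u(\eta+\sqrt\tau)\,\widehat G\,du',\qquad\widehat G(u)\le1+K_\kappa\sup_{u'\le u}\widehat H(u').$$
By (10), $\int_0^\infty(\eta+\sqrt\tau)\,du\le K$. Gronwall's lemma now gives $\widehat G\le K_\kappa$. By (20),
$$\mathbb P_{t_0}\big(\theta=T,\ d(\zeta_T,\zeta)\le\delta\big)\le K_\kappa\big(\delta/\sqrt{\tau_0}\big)^\nu$$
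for $\delta\le\sqrt{\tau_0}$, and trivially also for larger $\delta$. By (8), we may take $\delta=2\ell_\nu(J)^{1/\nu}$. ∎

Applying this upper bound to the gaps of a closed set gives a lower bound for the set itself.

**Lemma 6.** *There are constants $R_1\ge1$ and $\epsilon_\kappa,\tau_\kappa>0$ with the following property. Let $\tau\le\tau_\kappa$ and $J=B(\zeta,R_1\sqrt\tau)$. Suppose that a closed set $F\subset F_\nu(2R_1\sqrt\tau)$ meets $J$, and that $\ell_\nu(J\setminus F)\le\epsilon_\kappa\tau^{\nu/2}$. Then*
$$\mathbb P_t(\zeta_T\in F)\ge\tfrac12\quad\text{on }\{|\xi_t^\zeta|\le1,\ X_t\in O_{2\kappa}\}.$$

*Proof.* By (12) and (13), we can choose $R_1$ so that $\mathbb P_t(\zeta_T\notin J)\le1/6$. By the exit estimate, $X$ leaves $O_\kappa$ with probability at most $1/6$ if $\tau_\kappa$ is small.

Every component of $J\setminus F$ has an endpoint in $F$. Summing Lemma 5 over these components bounds the remaining probability of failure by $K_\kappa\epsilon_\kappa$. This is at most $1/6$ for small $\epsilon_\kappa$. ∎

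### 3.4 Almost every trajectory ends at a flat point

Write $\eta_t=\eta_1(\zeta_t,\sqrt\tau)$. We first show that a trajectory has a fixed chance of ending in $\Gamma_3$ whenever the nearby part of $\Gamma$ is not almost vertical.

**Lemma 7.** *For all $\kappa,\epsilon>0$ there is $c>0$ such that, for all $t$ sufficiently close to $T$,*
$$\mathbb P_t(\zeta_T\in\Gamma_3)\ge c\quad\text{on }\{X_t\in O_{3\kappa},\ \eta_t\ge\epsilon\}.$$

*Proof.* **Finding an almost horizontal arc.** Put $\delta=\sqrt\tau$. The tail bound for $\eta_1$ gives $R=R(\epsilon)$ such that $\ell_3(B(\zeta_t,R\delta))\ge\epsilon\delta^3/2$. For any $n$, this ball contains $n$ disjoint arcs, each of $\ell_3$-measure
$$(2r)^3:=\frac{\epsilon\delta^3}{2n}.$$
One of them has $\ell_1$-measure at most $2R\delta/n=K_\epsilon n^{-2/3}r=:\gamma r$. Choose a point $\zeta^*$ in the middle half of that arc, as measured by $z$. We take it from a fixed countable dense set, so that we may treat it as deterministic. Then $\ell_1(B(\zeta^*,r))\le\gamma r$.

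Let $J=B(\zeta^*,r/3)$ and $F=F_3(2r/3)$. By Fubini's theorem,
$$\int_JI_3(\zeta,2r/3)\,\ell_3(d\zeta)\le\gamma r\int_{-r^3}^{r^3}|z|^{-1/3}dz=3\gamma r^3.$$
Thus $\ell_3(J\setminus F)\le24\gamma r^3$. On the other hand, $\ell_3(J)\ge(r/6)^3$ if $\gamma\le1/6$.

Fix $n$, depending only on $\kappa$ and $\epsilon$, so large that $r<\delta$ and Lemma 6 applies to $\zeta^*$ and $F$ at the time $t'$ given by $R_1\sqrt{T-t'}=r/3$.

**Reaching that arc.** The interval $[t,t']$ has a fixed length $h$ in logarithmic time. By (12), $\xi=\xi^{\zeta^*}$ starts at a bounded value. Let $w$ be the linear path from that value to zero over this interval.

Stop when $|\xi-w|=1$ or when $X$ leaves $O_{2\kappa}$. Until then, $\xi-w$ has bounded drift and a diffusion coefficient in $[2\kappa,K]$. A Girsanov transformation, whose density has bounded second moment, makes the stopped process a martingale with quadratic variation at most $Kh$. By a time change, this martingale stays in $(-1,1)$ with probability bounded below. By Cauchy–Schwarz, the same holds under the original measure.

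Subtract the exit probability $K_\kappa\tau$. For small $\tau$, we obtain a positive lower bound for $\mathbb P_t(|\xi_{t'}|\le1,\ X_{t'}\in O_{2\kappa})$ that depends only on $\kappa$ and $\epsilon$. Lemma 6 completes the proof. ∎

**Lemma 8.** *Almost surely, $\zeta_T\in\Gamma_1\cup\Gamma_3$.*

*Proof.* **Step 1: reduction.** By Lévy's zero-one law, $\mathbb P_t(\zeta_T\in\Gamma_3)\to0$ on $\{\zeta_T\notin\Gamma_3\}$. Apply Lemma 7 at rational times and use the continuity of $\eta_t$. We obtain
$$\eta_t\to0\quad\text{almost surely on }\{\zeta_T\notin\Gamma_3\}.\tag{21}$$

Fix $\kappa$. Let $\theta$ be the first time $t\ge t_0$ at which $X_t\notin O_\kappa$ or $\eta_t\ge\epsilon$, capped at $T$. It suffices to find $\epsilon>0$ such that, for all $t_0$ close to $T$, we have $\zeta_T\in\Gamma_1$ almost surely on $\{\theta=T\}$.

**Step 2: a bounded quantity that doubles in expectation.** Define
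$$V_t=\tau^{-3/2}\,\ell_3\{\zeta:|\xi_t^\zeta|\le R_0\}.$$
By (12), $V_t\le2R_0$. For $b\ge2$, let $t'=T-\tau/b^2$. We claim that, for suitable $b$ and $\epsilon$ and all small $\tau_0$,
$$\mathbb E_tV_{t'}\ge2V_t\quad\text{on }\{t<\theta\}.\tag{22}$$

Take $\zeta$ with $|\xi_t^\zeta|\le R_0$. Apply (9) with center $\zeta_t$ to both $\zeta_T$ and $\zeta$. Together with (12) and (13), this gives $\mathbb E_t|C_T-z|\le K\epsilon\tau^{3/2}$. By (15),
$$\mathbb E_t|A_s|\le Kb^3\epsilon+K\sqrt\tau\qquad(t\le s\le t').$$
Freezing $\Sigma$ at time $t$, we obtain
$$\frac{D_{t'}}{\sqrt\tau}=\xi_t+\frac{\Sigma(X_t,y)\cdot(W_{t'}-W_t)}{\sqrt\tau}+\mathcal R,\qquad\mathbb E_t|\mathcal R|\le Kb^3\epsilon+K\sqrt\tau.$$

The first two terms form a conditionally Gaussian variable with bounded mean and with variance in $[\frac34\kappa^2,K]$. It lies in $[-R_0/(2b),R_0/(2b)]$ with probability at least $2c_\kappa/b$, where $c_\kappa>0$ does not depend on $b$.

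Choose $b$ with $c_\kappa b^2\ge2$. Then choose $\epsilon$ and $\tau_0$ so small that $\mathbb P_t(|\mathcal R|>R_0/(2b))\le c_\kappa/b$. Since $\xi_{t'}=bD_{t'}/\sqrt\tau$, we get $\mathbb P_t(|\xi_{t'}^\zeta|\le R_0)\ge c_\kappa/b$. Integration against $\ell_3$ gives $\mathbb E_tV_{t'}\ge b^3(c_\kappa/b)V_t$, which proves (22).

Put $m(u)=\mathbb E[V_t;\,t<\theta]$ and $h=2\log b$. Then (22) gives
$$2m(u)\le m(u+h)+2R_0\,\mathbb P(t<\theta\le t').$$
The probability on the right integrates in $u$ to at most $h$, and $m\le2R_0$. Integrating over $[0,u_1]$ and letting $u_1\to\infty$ gives $\int_0^\infty m\,du\le4R_0h$.

**Step 3: passage to the endpoint.** Multiply (19) and (20) by $\tau^{-3/2}=\tau_0^{-3/2}e^{3u/2}$. Integrate in $u$ and against $\ell_3(d\zeta)$, and take expectations:
$$\mathbb E\Big[\mathbf 1_{\{\theta=T\}}\int_0^\infty\frac{\ell_3(B(\zeta_T,\sqrt\tau))}{\tau^{3/2}}\,du\Big]\le K\tau_0^{-3/2}\,\mathbb E\int_\Gamma\psi(\xi_{t_0}^\zeta)\,\ell_3(d\zeta)+K\int_0^\infty m\,du.$$
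The first term on the right is finite by (12), and the second by Step 2. The inner integral on the left equals
$$\frac23\int_\Gamma\big(d(\zeta_T,\zeta)^{-3}-\tau_0^{-3/2}\big)^+\ell_3(d\zeta).$$
Hence $I_1(\zeta_T,\sqrt{\tau_0})<\infty$ almost surely on $\{\theta=T\}$. ∎

### 3.5 Proof of Theorem 1

**Part (a).** Let $Z\subset F_\nu(\rho)$ be $\ell_\nu$-null. Cover $Z$ by open arcs of diameter at most $\rho$, each meeting $Z$, with arbitrarily small total $\ell_\nu$-measure. Lemma 5 gives $\mathbb P(\theta=T,\ \zeta_T\in Z)=0$ for every $\kappa$ and every $t_0$ close to $T$.

Countably many of the events $\{\theta=T\}$ cover almost all paths. The law of $\zeta_T$ on $\Gamma_\nu$ is therefore absolutely continuous with respect to $\ell_\nu$. By Lemma 8, there is no other mass. Projecting on the $z$-axis and using Lemma 3(ii) proves (a).

**Part (b).** We use the support theorem [13, Sect. I.8]. It states that an Itô process with bounded drift and bounded, uniformly elliptic diffusion has positive probability of staying in any tube around a continuous path issued from its starting point.

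Let $Z\subset(z_*,\infty)$ have positive measure for $dz+U''|_S$. By Lemma 3, there are $\nu$, $\rho$ and a compact set $F\subset F_\nu(\rho)$ above $Z$ with $\ell_\nu(F)>0$. The Lebesgue density theorem on the line gives a point $\zeta=(z,y)\in F$ with
$$\ell_\nu(B(\zeta,r)\setminus F)=o(r^\nu).$$
For any fixed $\kappa$, Lemma 6 thus applies to $\zeta$ and $F$ at all times close to $T$. It remains to show that the event in that lemma has positive probability at one such time.

Since $z>z_*$, there are $\gamma,R>0$ such that
$$\mathbb P\Big(C_T<z-2\gamma,\ \sup_t|X_t|\le R\Big)>0.$$
By (A4), we may enlarge $R$ and choose $\kappa$ so that $\{|x|\ge R\}\subset O_{2\kappa}$. Now make three choices in turn.

1. Take $t_0$ so close to $T$ that Lemma 6 applies on $[t_0,T)$ and $\gamma/\tau_0>\sup_{|x|\le R}v(x,y)$.
2. Take $x^*$ such that $c_0>2z/\tau_0$ on the unit ball around $x^*$.
3. Take $t_1\in(t_0,t_0+\tau_0/2)$ so close to $t_0$ that $C$ increases by less than $\gamma$ on $[t_0,t_1]$ whenever $|X|\le R+|x^*|+2$ throughout that interval.

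Since $C$ is non-decreasing, the event $\{C_{t_0}<z-2\gamma,\ |X_{t_0}|\le R\}$ has positive probability. Given this event, the support theorem gives positive probability that $X$ obeys the bound in choice 3 and that $|X_{t_1}-x^*|<1$.

On the resulting event, $D_s^\zeta<0$ whenever $s\in[t_0,t_1]$ and $|X_s|\le R$. In particular, $D_{t_0}^\zeta<0$. On the other hand,
$$D_{t_1}^\zeta\ge-2z/\tau_0+c_0(X_{t_1})>0.$$
So $D^\zeta$ vanishes at a time when $|X|>R$. By continuity, there is a rational $t\in(t_0,t_1)$ with $\mathbb P(|\xi_t^\zeta|\le1,\ X_t\in O_{2\kappa})>0$.

Lemma 6 now gives $P^\star(Z)\ge\mathbb P(\zeta_T\in F)>0$. The criterion in terms of thin sets follows from Lemma 3. ∎

The proof also describes the singular trajectories. On $\{C_T\in S\}$ we have $\zeta_T\notin\Gamma_3$ almost surely. Hence (9), (13) and (21) give $\mathbb E_t|C_T-z_t|=o(\tau^{3/2})$ on that event. To leading order, the agent cancels all of the remaining noise.

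## 4 Examples

### 4.1 The dimension gap and the Hölder threshold

**Corollary 9.** *Under (A1)–(A3), the singular part of $P^\star$ is carried by a set of zero $\mathcal H^{1/3}$-measure. If $U'$ is $1/3$-Hölder, then $P^\star$ has a density.*

*Proof.* List the gaps $I_i$ of a thin set, and remove the first $n$ from its convex hull. Each of the remaining intervals has length equal to the total length of the gaps it contains. The cube roots of their lengths therefore sum to at most $\sum_{i>n}|I_i|^{1/3}$, which tends to zero. Hence thin sets are $\mathcal H^{1/3}$-null, and so is $S$.

If $U''(I)\le K_U|I|^{1/3}$ for all intervals $I$, it follows that $U''(S)=0$. Apply Theorem 1(a). ∎

Taking $U=0$ shows in particular that the behavioral return has a density.

Both thresholds are sharp under (A4), with $L=1$. Take the symmetric Cantor set whose $n$-th stage consists of $2^n$ intervals of length
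$$l_n=8^{-n}(n+1)^{-6}.$$
It is thin, because $\sum_n2^nl_n^{1/3}<\infty$. Let $U''$ be its natural probability measure, with $U'=0$ to the left of the set. An interval shorter than $l_n$ has mass at most $2^{-n}$. Thus $U'$ is Hölder of every order below $1/3$, and $U''$ gives no mass to sets of dimension below $1/3$.

By the support theorem, (6) and (7),
$$z_*\le T\Big(\max_{|x-x_0|\le1}c_0(x)+K\Big)$$
for every admissible $U$ with $L=1$. Translate the Cantor set beyond this bound. By Theorem 1, the singular part of $P^\star$ is then equivalent to the Cantor measure. It is nonzero, has no atoms, and has dimension exactly $1/3$.

Small dimension alone does not force a singular part. Build a symmetric Cantor set using long stretches of contraction ratio $1/4$, separated by single, very strong contractions. We can arrange that $l_n\le e^{-n^2}$ for infinitely many $n$, and that $l_n\ge5^{-n}$ for infinitely many other $n$. The first property gives Hausdorff dimension zero. The second makes $S$ empty, because $2^{-n}5^{n/3}\to0$. For this $U$, the optimal return has a density.

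### 4.2 Conditional value-at-risk

For $\alpha\in(0,1)$, recall from [14] that
$$\mathrm{CVaR}_\alpha(C_T)=\min_w\big\{w+\alpha^{-1}\mathbb E(C_T-w)^+\big\}.$$
The minimum is attained at the value-at-risk $w^*=\min\{w:\mathbb P(C_T\le w)\ge1-\alpha\}$.

**Corollary 10.** *Assume (A1), (A3) and (A4) with $L=1/\alpha$. Suppose a policy minimizes (2) with $\mathbb EU(C_T)$ replaced by $\mathrm{CVaR}_\alpha(C_T)$. Then its return distribution has an atom at $w^*$ and no other singular part.*

*Proof.* By the minimum formula, the policy also minimizes (2) for $U(z)=w^*+(z-w^*)^+/\alpha$. For this function, $S=\{w^*\}$, so Theorem 1(a) excludes any other singular part. If $w^*>z_*$, Theorem 1(b) gives the atom. If $w^*=z_*$, then $P^\star(\{w^*\})\ge1-\alpha$ by the definition of $w^*$. ∎

## 5 Summary

Under (A1)–(A4), the null sets of the optimal return distribution above its lowest value are determined by $U$ alone. The absolutely continuous part is equivalent to Lebesgue measure. The singular part is equivalent to the portion of $U''$ carried by $1/3$-Beurling–Carleson sets. No finite amount of entropy regularization removes it. An assessment of the optimal policy by its return density is therefore justified when $U'$ is $1/3$-Hölder, but must allow for an atom when the objective is CVaR.

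The results concern the averaged dynamics (1) without discounting. Our growth assumptions exclude the choice $U(z)=z^2$ and the unbounded coefficients used in the experiments of [1]. We have not determined the mass of the singular part or, in general, the behavior at the endpoint $z_*$.

## References

[1] I. Halperin, Distributional offline continuous-time reinforcement learning with neural physics-informed PDEs (SciPhy RL for DOCTR-L), arXiv:2104.01040 (2021).

[2] H. Wang, T. Zariphopoulou and X. Y. Zhou, Reinforcement learning in continuous time and space: a stochastic control approach, *J. Mach. Learn. Res.* 21 (2020).

[3] W. Tang, Y. P. Zhang and X. Y. Zhou, Exploratory HJB equations and their convergence, arXiv:2109.10269 (2021).

[4] H. Wiltzer, D. Meger and M. G. Bellemare, Distributional Hamilton–Jacobi–Bellman equations for continuous-time reinforcement learning, arXiv:2205.12184 (2022).

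[5] C. W. Miller and I. Yang, Optimal control of conditional value-at-risk in continuous time, *SIAM J. Control Optim.* 55 (2017).

[6] J. Berry, R. Bonalli and L. Pfeiffer, Lipschitz continuous near-optimal Markov policies in risk-averse stochastic control, arXiv:2612.14620 (2026).

[7] R. Carmona, F. Delarue, G.-E. Espinosa and N. Touzi, Singular forward-backward stochastic differential equations and emissions derivatives, *Ann. Appl. Probab.* 23 (2013), arXiv:1210.5773.

[8] R. Carmona and F. Delarue, Singular FBSDEs and scalar conservation laws driven by diffusion processes, *Probab. Theory Related Fields* 157 (2013), arXiv:1210.5776.

[9] O. Ivrii and A. Nicolau, Beurling–Carleson sets, inner functions and a semi-linear equation, arXiv:2210.01270 (2022).

[10] N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, *Bernoulli* 16 (2010).

[11] U. G. Haussmann and J.-P. Lepeltier, On the existence of optimal controls, *SIAM J. Control Optim.* 28 (1990).

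[12] K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA* 39 (1953).

[13] R. F. Bass, *Diffusions and Elliptic Operators*, Springer (1998).

[14] R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *J. Banking Finance* 26 (2002).
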